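# Sharp Adaptive Confidence Sets under Local Privacy and the Limits of Interactivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence sets for a density on $[0,1)^d$ under $\varepsilon$-local differential privacy. The set must cover every density of smoothness $r$, and should shrink when the density has a larger smoothness $s$. Without privacy, an $L^2$ confidence set can shrink at the optimal estimation rate exactly when $s\le 2r$. Khan and Randrianarisoa [KR26] showed that noninteractive local privacy moves this boundary to $4r/3$, and asked whether interaction enlarges the range.

We show that it does, and determine by how much. With $n$ users and $N=n\varepsilon^2$, the optimal $L^2$ diameter among sequentially interactive protocols is
$$\Theta\big(N^{-s/(2s+2d)}+N^{-r/(2r+d)}\big).$$
A two-round protocol attains it for all $s$ at once, so the full range $s\le2r$ is recovered with no logarithmic loss.

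We also determine the optimal $L^p$ diameter for every $2<p<\infty$ and $s>r\ge d/2$. Here interaction recovers the classical condition only when $s/d\ge p/2-1$. Below this threshold there is a new boundary, which no number of rounds can move. Our main tool is a relative entropy bound for telling a product prior from a Gaussian one by adaptive linear measurements.

## 1 Introduction

A density estimator can adapt to unknown smoothness, but reporting its accuracy is a harder task. A confidence set can be small only if the data rule out rough densities far from the estimate. As a result, confidence sets adapt only over a limited range of smoothness, and this range depends on the loss [Low97, RV06, BN13, Car13].

In local differential privacy (LDP), each user randomizes their data point before releasing it [KLN+11, DJW18]. A noninteractive protocol fixes all randomizers in advance, while a sequentially interactive protocol chooses them using earlier messages. Interaction does not improve the minimax rate of density estimation, but it does improve testing [BB20, BRS23]. Confidence sets require both. In this work we find their optimal size under sequential interaction.

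### 1.1 Adaptive confidence sets

Users hold i.i.d. samples $X_1,\dots,X_n$ from a density $f$ on the torus $[0,1)^d$. Fix $2\le p<\infty$ and $0<\beta\le1/10$. Let $\Sigma(s)$ be the densities in a Besov $B^s_{p,\infty}$ ball of known radius (Section 2.1). Throughout, $0<\varepsilon\le1$ and $N=n\varepsilon^2$. The private estimation rate is
$$\rho_s=N^{-s/(2s+2d)}.$$

**Definition 1 (Adaptive diameter).** A random set $\mathcal C$ is *honest* over $\Sigma(r)$ if $\mathbb P_f(f\in\mathcal C)\ge1-\beta$ for all $f\in\Sigma(r)$. It *has diameter $D$ on $\Sigma(s)$* if $\mathbb P_f(\operatorname{diam}_p\mathcal C\le D)\ge1-\beta$ for all $f\in\Sigma(s)$. Let $D(r,s)$ be the infimum of such $D$ over honest sets computed by sequentially interactive $\varepsilon$-LDP protocols. *Adaptation is possible* if $D(r,s)=O(\rho_s)$.

**Theorem 2 (Informal, [KR26]).** *If $4r/3<s\le2r$, adaptation in $L^2$ is impossible for noninteractive protocols, even up to logarithmic factors.*

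Adaptation is possible in this range without privacy. The confidence sets that [KR26] construct for the smaller range also carry a logarithmic factor, whose necessity is left open. Their paper raises the following question.

> Does interaction enlarge the range in which honest adaptation is possible?

For $L^p$ loss, the non-private condition in one-dimensional Gaussian regression is $1-r/s\le1/p$ [Car13]. This leads to a second question.

> Does enough interaction always restore the classical range?

We show that the answer to the first question is yes and the answer to the second is no.

### 1.2 Results and discussion

Let $\omega=\max\{1/2,(6-p)/4\}$. Call the gap $s-r$ *wide* if $s-r\ge d(1/2-1/p)$, and *narrow* otherwise. Define
$$
\tau_{r,s}=\begin{cases}N^{-\frac{r}{2r+2d-2d/p}}&\text{if the gap is wide},\\[4pt] N^{-\frac{r(p/2-\omega)}{pr+(p-1)d-\omega(2s+d)}}&\text{if the gap is narrow}.\end{cases}
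$$

**Theorem 3 (Summary of Theorems 7, 9 and 13).** *Let $0<r<s$, and assume $r\ge d/2$ if $p>2$. Then*
$$D(r,s)=\Theta(\rho_s+\tau_{r,s}),$$
*and two rounds suffice. For $p=2$, a single confidence set attains this rate for all $s\ge r$.*

**Corollary 4 (Range of adaptation).** *For $p=2$, adaptation is possible if and only if $s\le2r$. For $p>2$ and $s>r\ge d/2$, it is possible if and only if*
$$1-\frac rs\le\frac1P,\qquad\text{where}\quad P=\max\Big\{p,\ \frac{p-2\omega(1+s/d)}{1-\omega}\Big\}.$$

Several features of these results deserve comment.

**A new boundary.** We have $P>p$ exactly when $s/d<p/2-1$. For example, take $d=1$, $p=8$ and $s=1$. The classical condition is $r\ge7/8$, while the private condition is $r\ge11/12$.

**Where it comes from.** A private protocol can test many wavelet coefficients cheaply by pooling them in one query. A smooth density, however, may have many tiny coefficients at a fine scale. They are negligible in $L^p$, but after pooling they mask a few large coefficients. Our narrow-gap lower bound therefore uses a random smooth density as its null hypothesis, in place of the usual uniform density.

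**Number of rounds.** In $L^2$, a shared random seed already restores the range $s\le2r$ up to a logarithm. For adaptation over an interval of smoothness values, the exact price of using one round is that $N$ becomes $N/\log N$ in $\rho_s$ (Proposition 14). A second round removes it.

**Scope.** For $p>2$ our protocol is given the two values $r$ and $s$. Our lower bounds allow any number of rounds, with each user speaking once. We do not treat protocols that revisit users.

| Loss | Protocol | Boundary of adaptation |
|---|---|---|
| $L^2$ | Non-private [RV06, BN13] | $s=2r$ |
| $L^2$ | Noninteractive [KR26] | $s=4r/3$, with logarithmic loss |
| $L^2$ | One round, shared seed [this work] | $s=2r$, with logarithmic loss |
| $L^2$ | Two or more rounds [this work] | $s=2r$ |
| $L^p$, $p\ge4$ | Non-private regression [Car13] | $1-r/s=1/p$ |
| $L^p$, $p\ge4$ | Two or more rounds [this work] | $1-r/s=1/\max\{p,\,2p-2-2s/d\}$ |

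### 1.3 Related work

Constructing confidence sets by risk estimation or smoothness testing, and bounding their size through testing, are standard methods [RV06, BN13, Car13, GN16]. Moment matching was used for norm estimation in [LNS99].

Private density estimation rates are due to [DJW18, BDKS20]. The logarithmic cost of noninteractive adaptive estimation is studied in [CCV25], and the lower bound in Proposition 14 is a counterpart for confidence sets. Shared randomness improves private testing [ACFT19]. Interactive rates for testing and quadratic functionals appear in [AJM20, BB20, BRS23], and they already suggest the term $N^{-r/(2r+d)}$ for $p=2$. They do not give the narrow-gap rate. Our moment test builds on the two-step method of [BRS23], in which the first messages determine a linear query for the remaining users; see also [Iss26].

Our lower bound uses rejection sampling for local randomizers [KLN+11, BS15]. Its relative entropy calculation is related to the mismatched estimation identity of [Ver10].

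## 2 Preliminaries

**Notation.** Write $\bar r=r/d$ and $\bar s=s/d$. Constants in $\lesssim$ and $\asymp$ may depend on $d,p,r,s,\beta$, the radius and the wavelet basis, but never on $n,\varepsilon$ or $f$. We assume that $N$ exceeds such a constant, and $o(1)$ refers to $N\to\infty$.

### 2.1 Wavelets and smoothness classes

Let $\{1\}\cup\{\psi_{jl}\}$ be a periodized orthonormal Daubechies basis. Level $j\ge0$ has $(2^d-1)k_j$ functions, where $k_j=2^{jd}$. Let $J(k)$ be the largest $j$ with $k_j\le k$. We use the following standard estimates, valid for $1\le u\le\infty$ [GN16, Chapter 4]:
$$
\sum_l|\psi_{jl}(x)|\le C_0k_j^{1/2},\quad \|\psi_{jl}\|_1\le C_0k_j^{-1/2},\quad \Big\|\sum_lc_l\psi_{jl}\Big\|_u\asymp k_j^{1/2-1/u}\|c\|_u.\tag{1}
$$
Let $f_j$ be the projection of $f$ on level $j$. For a fixed $L>0$, set
$$\Sigma(s)=\{\text{densities }f:\ \|f_j\|_p\le Lk_j^{-\bar s}\text{ for all }j\ge0\}.$$
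This is a Besov ball when the basis has regularity above $s$.

The vector $\phi_j(x)=(\psi_{jl}(x))_l/(C_0\sqrt{k_j})$ lies in the unit $\ell_1$ ball. Its mean $\mu_j=\mathbb E\phi_j(X)$ satisfies
$$\|f_j\|_p\asymp k_j^{1-1/p}\|\mu_j\|_p,\qquad\|f_j\|_2=C_0\sqrt{k_j}\,\|\mu_j\|_2.\tag{2}$$

### 2.2 Locally private protocols

An $\varepsilon$-local randomizer is a kernel $Q$ into a standard Borel space with $Q(A\mid x)\le e^\varepsilon Q(A\mid x')$ for all $A,x,x'$. In a sequentially interactive protocol, each user applies one randomizer, chosen from a public random seed and the earlier messages. Within a round, the choices depend only on the seed and on earlier rounds. If no seed is available, one user can broadcast it in a preliminary round at no privacy cost.

Our protocols use only *randomized response*. Put $\kappa=\varepsilon/3$. On input $v$ with $\|v\|_1\le1$, it releases independent signs $Z_l$ with $\mathbb EZ_l=\kappa v_l$. The likelihood ratio of two inputs is at most $\prod_l\frac{1+\kappa|v_l|}{1-\kappa|v_l'|}\le e^{3\kappa}$, so this is an $\varepsilon$-local randomizer.

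### 2.3 Existing building blocks

We need a projection estimator, as in [BDKS20], and the random sign sketch of [AMS99]. Appendix A proves the versions below.

**Lemma 5 (Projection estimator).** *For $J\le\log_2N$, one round with at most $n/3$ users gives $\hat f^J$ such that $\mathbb E\|\hat f^J-1-\sum_{j\le J}f_j\|_p\lesssim k_J/\sqrt N$.*

**Lemma 6 (Norm sketch).** *Fix a level $j$, an integer $b\ge1$ and $\zeta\in(0,1)$, and put $\theta=\kappa\sqrt b\,\mu_j$. One round with $O(b/\zeta)$ users gives $V$ such that $\|\theta\|_2\le V\le2\|\theta\|_2+2$ with probability at least $1-\zeta$.*

## 3 Rate-optimal confidence sets

Two resolutions govern the problem:
$$k_\circ=N^{1/(2\bar s+2)},\qquad k_\star=\tau_{r,s}^{-1/\bar r}.$$
Write $J_\circ=J(k_\circ)$ and $J_\star=J(k_\star)$. Levels up to $J_\circ$ can be estimated within $O(\rho_s)$. Levels above $J_\star$ contribute $O(\tau_{r,s})$ for every $f\in\Sigma(r)$. It remains to certify that the levels in between are small. Dividing the users equally among them would lose logarithmic factors. Only levels near the endpoints need full accuracy, so we give them most of the users and most of the failure probability.

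### 3.1 The $L^2$ confidence set

For $p=2$, the resolution $k_\star=N^{1/(2\bar r+1)}$ does not depend on $s$.

**Algorithm 1.**

1. For $j\le J_\star$, put $w_j=\frac12(1+J_\star-j)^{-2}$. Run Lemma 6 with $\zeta=\beta w_j/2$ and $b_j\asymp nw_j^2$, using at most $nw_j/3$ users. From its output $V_j$, form $U_j=C_0\sqrt{k_j}\,V_j/(\kappa\sqrt{b_j})$.
2. Let $\hat J$ minimize $R(J)=k_J/\sqrt N+\sum_{J<j\le J_\star}U_j$ over $0\le J\le J_\star$.
3. Compute $\hat f^{\hat J}$ with fresh users. Return the ball around it of radius $C(R(\hat J)+k_\star^{-\bar r})$, for a large constant $C$.

**Theorem 7 (Analysis of Algorithm 1).** *Let $p=2$ and $r>0$. Algorithm 1 is $\varepsilon$-LDP, uses two rounds and is honest over $\Sigma(r)$. It has diameter $O(\rho_s+N^{-r/(2r+d)})$ on $\Sigma(s)$, uniformly in $s\ge r$.*

### 3.2 A two-round moment test

For $p>2$, the bound $\|\theta\|_p\le\|\theta\|_2$ is too weak. For even $i\ge2$, define
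$$g_i(t)=\begin{cases}|t|^i&|t|\le1,\\|t|^p&|t|>1,\end{cases}\qquad G_i(\theta)=\sum_lg_i(\theta_l).$$
Our test first builds a random vector $z$ for which $\theta_l\,\mathbb Ez_l$ behaves like $g_i(\theta_l)$. It then measures $\langle z,\theta\rangle$. The resulting noise is governed by $\|\theta\|_2$ and does not grow with the number of coordinates.

**Lemma 8 (Moment test).** *Fix $j$, an odd $b$, an even $i\ge2$, $M\ge1$ and $\zeta\in(0,1)$. Put $\theta=\kappa\sqrt b\,\mu_j$. There is a two-round test with $O_i(b/\zeta)$ users such that, with probability at least $1-\zeta$:*

- *if $G_i(\theta)\le M$ and $\|\theta\|_2\le M$, it accepts;*
- *if it accepts, then $G_i(\theta)\le C_{i,p}M$.*

### 3.3 The $L^p$ confidence set

Let $q\ge4$ be the even integer with $q-2<p\le q$. Define
$$a(k)=\sqrt N\,k^{-\bar s-1},\qquad m(k)=k\,a(k)^2.$$
Up to constants, these bound the typical coordinate and the squared Euclidean norm of $\sqrt N\mu_j$ when $f\in\Sigma(s)$ and $k=k_j$.

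**Algorithm 2.** Split the users into three groups, and let $C'$ and then $C$ be large constants.

1. With the first two groups, compute $\hat f^{J_\circ}$ and $\hat f^{J'}$, where $J'=J(N^{1/(2\bar r+2)})$.
2. For $J_\circ<j\le J_\star$, put $w_j=\frac14(1+\min\{j-J_\circ,J_\star-j\})^{-2}$. Using at most $nw_j/3$ users of the third group, run two moment tests with $\zeta=\beta w_j/4$ and odd $b_j\asymp nw_j^2$. With $k=k_j$, their parameters are
$$i=q-2,\ \ M=C'(ka^{q-2}+1+\sqrt m)\qquad\text{and}\qquad i=q,\ \ M=C'(ka^p+1+\sqrt m).$$
3. If all tests accept, return the $L^p$ ball of radius $C(\rho_s+\tau_{r,s})$ around $\hat f^{J_\circ}$. Otherwise return the ball of radius $C\rho_r$ around $\hat f^{J'}$.

**Theorem 9 (Analysis of Algorithm 2).** *Let $p>2$ and $s>r\ge d/2$. Algorithm 2 is $\varepsilon$-LDP, uses two rounds and is honest over $\Sigma(r)$. Its diameter is always $O(\rho_r)$, and it has diameter $O(\rho_s+\tau_{r,s})$ on $\Sigma(s)$.*

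## 4 Lower bounds through Gaussian sensing

We first replace local randomizers by Gaussian measurements.

**Definition 10 (Sensing algorithm).** A sensing algorithm for $\theta\in\mathbb R^k$ observes $y_t=\langle v_t,\theta\rangle+\xi_t$ for $t=1,\dots,T$. The $\xi_t$ are independent standard Gaussians, and $v_t$ may depend on a seed and on earlier observations. It must always satisfy $\sum_tv_{tl}^2\le1$ for every coordinate $l$.

Fix a level $j$, put $k=k_j$, and select any $k$ wavelets at that level. For a constant $c_1>0$, define
$$f_\theta=1+c_1\sqrt{k/N}\,\sum_{l=1}^k\theta_l\psi_{jl}.$$

**Lemma 11 (Simulation).** *Fix $\eta>0$ and let $c_1$ be sufficiently small. For every sequentially interactive $\varepsilon$-LDP protocol, some sensing algorithm simulates its transcript under $f_\theta$ within total variation $o(1)$. The error is uniform over protocols, levels, and all $\theta$ with $f_\theta\ge0$ and $\|\theta\|_1\le N^{1/2-\eta}$.*

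The next theorem quantifies the masking effect. Under a Gaussian prior, each measurement removes part of the posterior covariance. These parts add up to at most the prior covariance, however the measurements are chosen.

**Theorem 12 (Gaussian masking).** *Let $0<a\le1$. Let $\nu$ be a symmetric probability measure with variance $a^2$ such that $\Delta=\nu-\mathcal N(0,a^2)$ is supported on $[-1,1]$. For any sensing algorithm, let $P_1$ and $P_0$ be its transcript laws under the priors $\nu^{\otimes k}$ and $\mathcal N(0,a^2I_k)$. Then, for an absolute constant $C$,*
$$\mathrm{KL}(P_1\|P_0)\le\frac{Ck}{a^2}\Big(\int x^4\,d|\Delta|\Big)^2.$$

**Theorem 13 (Interactive lower bound).** *Under the assumptions of Theorem 3, $D(r,s)\gtrsim\rho_s+\tau_{r,s}$. This remains true if the classes are restricted to densities with values in $[1/2,3/2]$.*

Finally, the second round in Theorem 7 is necessary.

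**Proposition 14 (One round).** *Let $p=2$, $N'=N/\log N$ and $\rho_s'=(N')^{-s/(2s+2d)}$. Some one-round set is honest over $\Sigma(r)$ and has diameter $O(\rho_s'+N^{-r/(2r+d)})$ on every $\Sigma(s)$, $s\ge r$. Conversely, for each $s'>r$ there is $c>0$ such that no honest one-round set has diameter $c\rho_s'$ on $\Sigma(s)$ for all $s\in[r,s']$.*

## A Auxiliary facts

### A.1 Gaussian facts

If $p_0$ is a Gaussian density on $\mathbb R$ with variance $\varsigma^2$ and $p_1$ is a smooth positive density, the logarithmic Sobolev inequality [Gro75] states that
$$\mathrm{KL}(p_1\|p_0)\le\frac{\varsigma^2}{2}\int\big((\log p_1)'-(\log p_0)'\big)^2p_1.\tag{3}$$
If $y=S+\xi$ with $\xi$ an independent standard Gaussian, differentiating the density $p_y$ of $y$ gives Tweedie's formula:
$$(\log p_y)'(y)=\mathbb E[S\mid y]-y.\tag{4}$$

### A.2 Proofs of Lemmas 5 and 6

For Lemma 5, let $b$ users apply randomized response to $\phi_j(X)$. Their average divided by $\kappa$ estimates $\mu_j$ without bias. Each coordinate error is sub-Gaussian with variance proxy $1/(\kappa^2b)$. By (1), the corresponding estimate of $f_j$ satisfies
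$$\mathbb E\|\hat f_j-f_j\|_p\lesssim k_j/(\kappa\sqrt b).\tag{5}$$
Take $b\asymp n(1+J-j)^{-2}$ and sum over $j\le J$. Here and in both algorithms, group sizes are $\gtrsim n/\log^4N$, so rounding affects only constants.

For Lemma 6, draw a public uniform sign vector $\sigma$. Let $b$ users apply randomized response to the scalar $\langle\sigma,\phi_j(X)\rangle$, and let $Y$ be the sum of their messages divided by $\sqrt b$. Given $\sigma$, the variable $Y-\langle\sigma,\theta\rangle$ is centered and 1-sub-Gaussian. Hence
$$\|\theta\|_2^2\le\mathbb EY^2\le\|\theta\|_2^2+1,\qquad\mathbb EY^4\lesssim(\|\theta\|_2^2+1)^2.$$
By Chebyshev's inequality, the average $S$ of $O(1/\zeta)$ independent copies of $Y^2$ is within $(\|\theta\|_2^2+1)/2$ of its mean with probability at least $1-\zeta$. Set $V=\sqrt{2S+1}$. ∎

### A.3 The two resolutions and the proof of Corollary 4

For $p=2$, the corollary follows because $r/(2r+d)\ge s/(2s+2d)$ is equivalent to $s\le2r$. Now let $p>2$, so that $\omega<1$. Define
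$$h_1(k)=N^{-1/2}k^{1-1/p},\qquad h_2(k)=h_1(k)\,m(k)^{\omega/p},\qquad h=\max\{h_1,h_2\}.$$
At $k_\circ$ we have $a=1$, $m=k_\circ$ and $\rho_s=k_\circ/\sqrt N=k_\circ^{-\bar s}$. Therefore
$$h(k_\circ)=\rho_s\,k_\circ^{-(1-\omega)/p}.\tag{6}$$

If the gap is wide, $k_\star$ solves $k^{\bar r}h_1(k)=1$. The gap condition gives $k_\star\ge N^{1/(2\bar s+1)}$, so $m(k_\star)\le1$.

If the gap is narrow, $k_\star$ solves $k^{\bar r}h_2(k)=1$. The exponent of $k$ on the left is
$$\bar r+1-1/p-(2\bar s+1)\omega/p>(2\bar s+1)(1/2-\omega/p)>0.$$
Thus $\log_Nk_\star<1/(2\bar s+1)$, and $m(k_\star)$ is a positive power of $N$.

In both cases
$$h(k_\star)=k_\star^{-\bar r}=\tau_{r,s}.\tag{7}$$
In both cases, too, the left side of the defining equation increases in $k$, and by (6) it is a negative power of $N$ at $k_\circ$. So $k_\star/k_\circ\to\infty$. For $k\ge k_\circ$ we have $m\le k$ and $h(k)\le k/\sqrt N$. With (7), this gives $\tau_{r,s}\le\rho_r$.

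The function $\log(k^{\bar r}h(k))$ is convex in $\log k$, negative at $k_\circ$ and zero at $k_\star$. Put $k'=\rho_s^{-1/\bar r}>k_\circ$. Then $\tau_{r,s}\le\rho_s$ if and only if $k'\le k_\star$, which holds if and only if $h(k')\le\rho_s$. With $u=1-r/s$ we have $k'/k_\circ=(k')^u$, and so
$$h_1(k')=\rho_s\,(k')^{u-1/p},\qquad h_2(k')=\rho_s\,(k')^{[u(p-2\omega(1+\bar s))-(1-\omega)]/p}.$$
Requiring both exponents to be nonpositive, and applying Theorem 3, gives the corollary. ∎

## B Analysis of Theorem 7 (The $L^2$ set)

Since $\sum_jw_j\le1$, Lemma 6 and (2) show that, with probability at least $1-\beta/2$,
$$\|f_j\|_2\le U_j\le2\|f_j\|_2+O\big(w_j^{-1}\sqrt{k_j/N}\big)\qquad\text{for all }j\le J_\star.$$
We work on this event.

**Coverage.** Condition on the first round. By Lemma 5 and Markov's inequality, the error on levels up to $\hat J$ is $O(k_{\hat J}/\sqrt N)$ with probability at least $1-\beta/2$. Each level $\hat J<j\le J_\star$ has norm at most $U_j$. For $f\in\Sigma(r)$, the remaining levels sum to $O(k_\star^{-\bar r})$. So the ball contains $f$.

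**Diameter.** The terms $w_j^{-1}\sqrt{k_j/N}$ sum to $O(\sqrt{k_\star/N})=O(k_\star^{-\bar r})$. For $s\ge r$ we have $J_\circ\le J_\star$. Hence, for $f\in\Sigma(s)$,
$$R(\hat J)\le R(J_\circ)\le\rho_s+\frac{2L\rho_s}{1-2^{-r}}+O(k_\star^{-\bar r}).$$
The constants do not depend on $s$. Each user sends one randomized response, so the protocol is private. ∎

## C Analysis of Lemma 8 (Moment test)

### C.1 The statistic

In the first round, $i$ groups of $b$ users apply randomized response to $\phi_j(X)$. Let $y^{(0)},\dots,y^{(i-1)}$ be the group sums divided by $\sqrt b$. Each $y_l^{(u)}-\theta_l$ is centered and 1-sub-Gaussian. Define
$$z_l=\min\{M,\,1+|y_l^{(0)}|^{p-1}\}\prod_{u=1}^{i-1}\operatorname{sgn}y_l^{(u)}.$$
In the second round, $b$ users apply randomized response to $\langle z,\phi_j(X)\rangle/M\in[-1,1]$. Let $S$ be the sum of their messages times $M/\sqrt b$. Then $\mathbb E[S\mid z]=\langle z,\theta\rangle$ and $\operatorname{Var}(S\mid z)\le M^2$.

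### C.2 Mean and variance

Consider the expected majority of $b$ independent signs with mean $t$. It is an odd increasing function of $t$, with derivative
$$b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-t^2)^{(b-1)/2}.$$
This is $O(\sqrt b)$ everywhere and $\Omega(\sqrt b)$ for $|t|\le1/(2\sqrt b)$. Hence $\mathbb E\operatorname{sgn}y_l^{(u)}$ has the sign of $\theta_l$ and magnitude $\asymp\min\{|\theta_l|,1\}$.

Put $\pi_l=\min\{M,1+|\theta_l|^{p-1}\}$. The quantities $1+|y_l^{(0)}|^{p-1}$ and $1+|\theta_l|^{p-1}$ are within a factor $O(1+|y_l^{(0)}-\theta_l|^{p-1})$ of each other. So the first factor of $z_l$ has mean $\asymp\pi_l$ and second moment $O(\pi_l^2)$. Since the groups are independent and $i-1$ is odd,
$$c_2G'\le\mathbb ES\le C_2G',\qquad G':=\sum_l\min\{g_i(\theta_l),M|\theta_l|\},$$
for positive constants $c_2,C_2$.

For $l\ne l'$, let $c_{ll'}$ be the correlation between coordinates $l$ and $l'$ of one first-round message. Their covariance is $\kappa^2\operatorname{Cov}(\phi_{jl}(X),\phi_{jl'}(X))$. As $\|\phi_j\|_1\le1$,
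$$\sum_{l'\ne l}|c_{ll'}|\le\frac{2\kappa^2}{1-\kappa^2}\le1.$$
The variable $z_l$ depends only on coordinate $l$ of the messages. Expand it in the orthonormal basis of products of these signs, standardized, indexed by sets $A$ of users. Basis elements for $l$ and $l'$ have inner product $c_{ll'}^{|A|}$ if their sets agree, and zero otherwise. By Cauchy–Schwarz, $|\operatorname{Corr}(z_l,z_{l'})|\le|c_{ll'}|$. This is the tensorization of maximal correlation [Wit75]. It follows that
$$\operatorname{Var}S\le M^2+2\sum_l\theta_l^2\,\mathbb Ez_l^2\lesssim M^2+\|\theta\|_2^2+(G')^2,$$
where the last step separates $|\theta_l|\le1$ from $|\theta_l|>1$.

### C.3 The decision

Let $\bar S$ average $O_i(1/\zeta)$ independent copies of $S$, and obtain $V$ from Lemma 6 with failure probability $\zeta/2$. With probability at least $1-\zeta$, the bounds on $V$ hold and
$$|\bar S-\mathbb ES|\le\min\{1,c_2/2\}\,(M+\|\theta\|_2+G').$$
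Accept if $V\le4M$ and $\bar S\le(C_2+3)M$. The first claim follows from $G'\le G_i(\theta)$.

If the test accepts, then $\|\theta\|_2\le4M$, and therefore $G'\le C_3M$ with $C_3=2(C_2+8)/c_2$. Coordinates with $g_i(\theta_l)\le M|\theta_l|$ contribute at most $C_3M$ to $G_i(\theta)$. The others satisfy $|\theta_l|>1$ and have total $\ell_1$ norm at most $C_3$. They contribute at most $C_3^p\le C_3^pM$. ∎

## D Analysis of Theorem 9 (The $L^p$ set)

With probability at least $1-\beta$, all tests satisfy Lemma 8, and both estimators have error within a constant factor of the bound in Lemma 5. We work on this event. At a tested level, put $k=k_j$ and $\theta=\kappa\sqrt{b_j}\,\mu_j$. Note that $a\le1$ and $Nw_j^2\asymp\kappa^2b_j\le N$.

### D.1 Diameter

If $f\in\Sigma(s)$, then (2) gives $\|\theta\|_p^p\lesssim ka^p$. By Hölder's inequality,
$$\|\theta\|_2\lesssim\sqrt m,\qquad G_{q-2}(\theta)\le\|\theta\|_{q-2}^{q-2}+\|\theta\|_p^p\lesssim ka^{q-2},\qquad G_q(\theta)\le\|\theta\|_p^p\lesssim ka^p.$$
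So every test accepts when $C'$ is large, and the first ball is returned. Both radii are $O(\rho_r)$ by Appendix A.3.

### D.2 Coverage

Let $f\in\Sigma(r)$. The second ball contains $f$, since the estimation error and the bias of its center are both $O(\rho_r)$. Suppose therefore that all tests accept.

Put $x=(p-q+2)/2\in(0,1]$ and $A=1+\sqrt m$. Since $|t|^p=g_{q-2}(t)^{1-x}g_q(t)^x$, Hölder's inequality gives
$$\|\theta\|_p^p\lesssim(ka^{q-2}+A)^{1-x}(ka^p+A)^x.$$
We bound the right side in each possible case.

- If $A\le ka^p$, it is $O(ka^{p-2x(1-x)})$, and $p-2x(1-x)\ge p-1/2\ge2p/3$.
- If $A\ge ka^{q-2}$, it is $O(A)$.
- If $ka^p<A<ka^{q-2}$ and $q\ge6$, it is $O(ka^{q-2})$, and $q-2\ge2p/3$.
- If $ka^p<A<ka^{q-2}$ and $q=4$, it is $O(m^{1-x}A^x)=O((1+m)^\omega)$.

Thus $\|\theta\|_p^p\lesssim ka^{2p/3}+1+m^\omega$. By (2),
$$\|f_j\|_p\lesssim w_j^{-1}\big(h_0(k_j)+h_1(k_j)+h_2(k_j)\big),\qquad h_0(k):=\frac{k\,a(k)^{2/3}}{\sqrt N}.$$

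Each $h_u$ is a monomial in $k$. If its exponent is nonzero, it decays geometrically away from one endpoint of the tested range, while $w_j^{-1}$ grows at most quadratically. Its weighted sum is then $O(h_u(k_\circ)+h_u(k_\star))$.

The exponent of $h_0$ is $1-\frac23(\bar s+1)<0$ because $\bar s>1/2$, and $h_0(k_\circ)=\rho_s$. The endpoint values of $h_1$ and $h_2$ are bounded by (6) and (7). Only $h_2$ can have exponent zero. In that case its weighted sum is $O(h_2(k_\circ)\log^3N)=O(\rho_s)$ by (6).

Adding the levels above $J_\star$ gives $\sum_{j>J_\circ}\|f_j\|_p\lesssim\rho_s+\tau_{r,s}$. Hence the first ball contains $f$. ∎

## E Deferred proofs from Section 4

### E.1 Proof of Lemma 11

Fix the history, and let $Q$ be the next randomizer. Let $Q_0$ be its output law for a uniform input. Privacy gives a density $\ell(z\mid x)$ of $Q(\cdot\mid x)$ with respect to $Q_0$ that lies in $[e^{-\varepsilon},e^\varepsilon]$. Under $f_\theta$, the output has density $1+\langle u(z),\theta\rangle$, where
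$$u_l(z)=c_1\sqrt{k/N}\int(\ell(z\mid x)-1)\,\psi_{jl}(x)\,dx.$$
By (1), $|u_l(z)|\le2C_0c_1/\sqrt n$. In particular, $|\langle u(z),\theta\rangle|\lesssim\varepsilon N^{-\eta}$.

To sample the output, draw $z\sim Q_0$ and accept it with probability $\frac12(1+\langle u(z),\theta\rangle)$. Repeat until acceptance. Each trial succeeds with conditional probability exactly $1/2$. So $3n$ trials simulate the whole protocol, except with probability $e^{-\Omega(n)}$.

It remains to simulate the acceptance coins. Fix an integer $K\ge2$ with $2\eta K>1$, and let $\mathrm{He}_i$ be the Hermite polynomials. There is a bounded function $\chi$ with
$$\mathbb E[\chi(\xi)\mathrm{He}_i(\xi)]=\mathbf 1\{i=1\}\qquad(0\le i<K).$$
Indeed, we can take a polynomial times $\mathbf 1_{[-1,1]}$, since the Gram matrix of these polynomials on $[-1,1]$ is invertible. The $i$th derivative of $x\mapsto\mathbb E\chi(x+\xi)$ is $\mathbb E[\chi(x+\xi)\mathrm{He}_i(\xi)]$, which is bounded. By Taylor's theorem, $\mathbb E\chi(x+\xi)=x+O(|x|^K)$.

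Put $\Lambda=\|\chi\|_\infty$. In each trial, measure with $v=\Lambda u(z)$ and accept with probability $\frac12(1+\chi(y)/\Lambda)$. Each coordinate uses a total budget of at most $12\Lambda^2C_0^2c_1^2$, which is at most $1$ for small $c_1$.

The true and simulated acceptance probabilities both lie in $[1/4,3/4]$, and they differ by $O((\varepsilon N^{-\eta})^K)$. By the chain rule, the relative entropy between the two sequences of proposals and coins is $O(n\varepsilon^{2K}N^{-2\eta K})=O(N^{1-2\eta K})=o(1)$. Pinsker's inequality completes the proof. ∎

### E.2 Proof of Theorem 12

Expectations are under the prior $\nu^{\otimes k}$. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. Define
$$\Gamma_t=\Big(a^{-2}I+\sum_{u\le t}v_uv_u^\top\Big)^{-1},\qquad Y_t=\sum_{u\le t}v_uy_u,\qquad\hat\theta_t=\mathbb E[\theta\mid\mathcal F_t].$$
Under the Gaussian prior, the posterior would be $\mathcal N(\Gamma_tY_t,\Gamma_t)$.

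**A martingale.** Put $W=a^{-2}\theta-\sum_{u\le T}v_u\xi_u$. Terms with $u>t$ have conditional mean zero given $\mathcal F_t$. Therefore
$$W_t:=\mathbb E[W\mid\mathcal F_t]=\Gamma_t^{-1}\hat\theta_t-Y_t.$$

**One measurement.** Let $p_1,p_0$ be the conditional densities of $y_t$ given $\mathcal F_{t-1}$ under the two priors. The density $p_0$ is Gaussian with variance $\varsigma^2=1+v_t^\top\Gamma_{t-1}v_t$. By (4),
$$(\log p_1)'(y_t)-(\log p_0)'(y_t)=\langle v_t,\hat\theta_t-\Gamma_tY_t\rangle=\langle v_t,\Gamma_tW_t\rangle.$$
The Sherman–Morrison formula gives $\Gamma_{t-1}-\Gamma_t=\varsigma^2\,\Gamma_tv_tv_t^\top\Gamma_t$. This matrix is positive semidefinite and $\mathcal F_{t-1}$-measurable.

**All measurements.** Apply the chain rule and (3), then conditional Jensen, and then telescope:
$$
\mathrm{KL}(P_1\|P_0)\le\frac12\sum_t\mathbb E\big[W_t^\top(\Gamma_{t-1}-\Gamma_t)W_t\big]\le\frac12\sum_t\mathbb E\big[W_T^\top(\Gamma_{t-1}-\Gamma_t)W_T\big]\le\frac{a^2}2\,\mathbb E\|W_T\|_2^2.\tag{8}
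$$

**One coordinate.** Fix $l$, and put $H=\sum_tv_{tl}^2\le1$ and $B=H\theta_l+\sum_tv_{tl}\xi_t$. Both are determined by $\mathcal F_T$ and the other coordinates $\theta_{-l}$. Given this information, the law of $\theta_l$ is proportional to $e^{Bx-Hx^2/2}\nu(dx)$. Coordinate $l$ of $W$ is $(a^{-2}+H)\theta_l-B$. By Jensen's inequality,
$$\mathbb EW_{T,l}^2\le\mathbb E\left(\frac{\int F\,d\nu}{\int e^{Bx-Hx^2/2}\,d\nu}\right)^2,\qquad F(x):=\big((a^{-2}+H)x-B\big)e^{Bx-Hx^2/2}.$$
The denominator is at least $e^{-Ha^2/2}\ge e^{-1/2}$, again by Jensen.

Gaussian integration by parts gives $\int F\,d\mathcal N(0,a^2)=0$, so the numerator equals $\int F\,d\Delta$. The measure $\Delta$ annihilates polynomials of degree at most three. On $[-1,1]$ we have $|F^{(4)}|\lesssim a^{-2}e^{2|B|}$. Taylor's theorem now gives
$$\Big|\int F\,d\nu\Big|\lesssim a^{-2}e^{2|B|}\int x^4\,d|\Delta|.$$
The budget makes the martingale sum $\sum_tv_{tl}\xi_t$ 1-sub-Gaussian, and $\nu$ agrees with $\mathcal N(0,a^2)$ outside $[-1,1]$. By Cauchy–Schwarz, $\mathbb Ee^{4|B|}=O(1)$. Hence $\mathbb EW_{T,l}^2\lesssim a^{-4}(\int x^4d|\Delta|)^2$. Summing over $l$ in (8) proves the theorem. ∎

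### E.3 Proof of Theorem 13

By (1),
$$\|f_\theta-1\|_p\asymp c_1h_1(k)\|\theta\|_p,\qquad\|f_\theta-1\|_\infty\lesssim k\|\theta\|_\infty/\sqrt N,\tag{9}$$
where $h_1(k)=N^{-1/2}k^{1-1/p}$. Every construction below has $k\gtrsim k_\circ$ and, with probability $1-o(1)$, $h_1(k)\|\theta\|_p\lesssim k^{-\bar r}$. Hölder's inequality then gives $N^{-1/2}\|\theta\|_1\lesssim k^{-\bar r}$. So the norm condition of Lemma 11 holds with $\eta=\bar r/(4\bar s+4)$.

We also have $\|f_\theta-1\|_\infty=o(1)$. If all $|\theta_l|$ are equal, (9) bounds this norm by $O(k^{-\bar r})$. The other constructions have $p>2$ and $\bar r\ge1/2$, and (9) gives $O(k^{1/p-\bar r})$. We take $c_1$ small enough for Lemma 11 and for the class memberships below.

**The term $\rho_s$.** This is Assouad's argument. Take level $J_\circ$ and $\theta$ uniform on $\{\pm1/2\}^k$, so that $f_\theta\in\Sigma(s)$. In the sensing model, flipping one coordinate costs relative entropy at most $1/2$, and hence total variation at most $1/2$. Any estimator therefore gets an expected fraction at least $1/4$ of the signs wrong. That fraction is at least $1/32$ with probability at least $7/32$.

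By Lemma 11 and Bessel's inequality, every private estimator has $L^2$ error, and hence $L^p$ error, $\Omega(\rho_s)$ with probability at least $7/32-o(1)>2\beta$. But an element of an honest set with diameter $D$ on $\Sigma(s)$ has error at most $D$ with probability at least $1-2\beta$. Thus $D\gtrsim\rho_s$.

**Reduction for the term $\tau_{r,s}$.** Take level $J_\star$. It suffices to find a null and an alternative prior such that, with probability $1-o(1)$:

- under the null, $f_\theta\in\Sigma(s)$ and $\|f_\theta-1\|_p=o(\tau_{r,s})$;
- under the alternative, $f_\theta\in\Sigma(r)$ and $\|f_\theta-1\|_p\ge c'\tau_{r,s}$ for a constant $c'>0$;

and such that $\mathrm{KL}(P_1\|P_0)\le1/2$ for every sensing algorithm.

To see this, suppose an honest set has diameter $c'\tau_{r,s}/2$ on $\Sigma(s)$. Reject the null if the set contains some $g$ with $\|g-1\|_p\ge c'\tau_{r,s}$. By Lemma 11, this gives a sensing test whose two errors sum to at most $3\beta+o(1)<1/2$. That contradicts Pinsker's inequality.

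**The case $p=2$.** We use the familiar prior for uniformity testing [AJM20, BB20]. The null is $\theta=0$. The alternative is uniform on $\{\pm\gamma\}^k$ with $\gamma=1/(2\sqrt k)$, so $\|f_\theta-1\|_2\asymp c_1\tau_{r,s}$. By (3), (4) and conditional Jensen,
$$\mathrm{KL}(P_1\|P_0)\le\frac12\sum_t\mathbb E\langle v_t,\hat\theta_t\rangle^2\le\frac12\,\mathbb E\sum_t\langle v_t,\hat\theta_T\rangle^2\le\frac k2\,\mathbb E\|\hat\theta_T\|_2^2.$$
With $B$ as in Appendix E.2, $\mathbb E[\theta_l\mid\mathcal F_T,\theta_{-l}]=\gamma\tanh(\gamma B)$ and $\mathbb EB^2\le4$. So the relative entropy is at most $2k^2\gamma^4=1/8$.

**Wide gap, $p>2$.** Compare $\theta=0$ with $\theta=(1,0,\dots,0)$. The relative entropy is at most $1/2$, and the separation is $\asymp c_1h_1(k)\asymp c_1\tau_{r,s}$.

**Narrow gap.** Put $a=a(k)$ and $m=m(k)$. By Appendix A.3, we have $a\le1$, $m\to\infty$ and $h_2(k)\asymp k^{-\bar r}$. Consequently,
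$$\frac{m^\omega}{ka^p}=\big(k^{\bar s}h_2(k)\big)^p\to\infty.\tag{10}$$
The null prior is $\mathcal N(0,a^2I_k)$. With probability $1-o(1)$ it gives $\|\theta\|_p^p\lesssim ka^p$, and hence $\|f_\theta-1\|_p\lesssim c_1k^{-\bar s}$, as required.

For the alternative, fix a small constant $c>0$ and set
$$\gamma=\begin{cases}1&p\ge4,\\m^{-1/4}&p<4,\end{cases}\qquad\lambda=\frac{c\sqrt m}{k\gamma^4}.$$
We have $a\le\gamma\le1$. For $p<4$ this follows from (10), because $(\gamma/a)^{p-2}=m^\omega/(ka^p)$. Direct substitution gives
$$\lambda\gamma^2\le ca^2,\qquad k\lambda\to\infty,\qquad k\lambda\gamma^p=cm^\omega.$$

Choose bounded even functions $u_0,u_2$ supported on $[-1,1]$ with $\int u_0=\int x^2u_2=1$ and $\int x^2u_0=\int u_2=0$. Define
$$\Delta=\frac\lambda2(\delta_\gamma+\delta_{-\gamma})-\frac\lambda a\Big[u_0(x/a)+\frac{\gamma^2}{a^2}u_2(x/a)\Big]dx,\qquad\nu=\mathcal N(0,a^2)+\Delta.$$
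The measure $\Delta$ is symmetric, with zero mass and zero second moment. Its continuous part is supported on $[-a,a]$ and has density $O(c/a)$. For small $c$, this is at most the Gaussian density there in absolute value. So $\nu$ is a probability measure.

Moreover, $\int x^4d|\Delta|\lesssim\lambda\gamma^4=c\sqrt m/k$. Theorem 12 gives
$$\mathrm{KL}(P_1\|P_0)\lesssim\frac k{a^2}\cdot\frac{c^2m}{k^2}=c^2,$$
which is at most $1/2$ for small $c$.

Finally, under $\nu^{\otimes k}$, the number of coordinates equal to $\pm\gamma$ is $k\lambda(1+o_{\mathbb P}(1))$. The continuous part of $\nu$ is at most $2\mathcal N(0,a^2)$. By (10), the other coordinates therefore contribute $O_{\mathbb P}(ka^p)=o_{\mathbb P}(m^\omega)$ to $\|\theta\|_p^p$. With probability $1-o(1)$, we get $\|\theta\|_p^p\asymp m^\omega$ and
$$\|f_\theta-1\|_p\asymp c_1h_2(k)\asymp c_1k^{-\bar r}\asymp c_1\tau_{r,s}.$$
This gives both membership in $\Sigma(r)$ and the required separation. ∎

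### E.4 Proof of Proposition 14

For the upper bound, modify Algorithm 1 to estimate every level $j\le J_\star$ in the first round, each with $\asymp n/\log N$ separate users. By (5), the bound of Lemma 5 holds for every $J\le J_\star$ with $N'$ in place of $N$. Replace $N$ by $N'$ in the first term of $R(J)$. The estimates are independent of $\hat J$, so Appendix B applies.

For the lower bound, use the notation of Appendix E.1 for user $t$, and define
$$I_{jl}=\sum_t\mathbb E\,\langle\ell_t(z\mid\cdot)-1,\psi_{jl}\rangle^2.$$
The expectation is over the seed and $z\sim Q_{t,0}$. Bessel's inequality gives $\sum_{j,l}I_{jl}\le4N$. There are $\asymp\log N$ levels with $k_j=(N')^{1/(2\bar s+2)}$ for some $s\in[r,s']$. One of them therefore has $\sum_lI_{jl}\lesssim N'$.

At this level, put $k=k_j$ and consider $1+c\sqrt{k/N'}\sum_{l\le k}\sigma_l\psi_{jl}$ for $\sigma\in\{\pm1\}^k$. For small $c$, these are densities in $\Sigma(s)$ for the corresponding $s$. Given the seed, the messages are independent, with densities at least $e^{-1}$ with respect to $Q_{t,0}$. Bounding relative entropy by $\chi^2$ shows that flipping $\sigma_l$ costs $O(c^2kI_{jl}/N')$. The average over $l$ is $O(c^2)$, so the average total variation is at most $1/2$ for small $c$. The Assouad argument of Appendix E.3 now forces diameter $\Omega(k/\sqrt{N'})=\Omega(\rho_s')$. ∎
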